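\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{property}{Property}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Exact Gap Between Adam and SGD under the ABC Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothness and the ABC inequality suffice for the convergence of stochastic gradient descent (SGD). They are known to suffice for Adam when $1-\beta_{2,t}=t^{-\gamma}$ with suitable $\gamma\ge1$, whereas practice uses $\gamma=0$. We determine what happens in between. For step sizes of order $t^{\kappa-1}$, $0<\kappa<1/2$, we find the exact worst-case exponent of the average expected gradient norm after $T$ steps.

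Under the ABC inequality the exponent is discontinuous. If $\gamma>\kappa$, Adam has the rate $T^{-\kappa/2}$ of SGD, and its last gradient tends to zero in every $L_p$, although the noise has only two moments. If $\gamma<\kappa$, the gradient norm can tend to infinity, and the exact exponent is $\kappa-3\gamma/4$. On finite sums of smooth, possibly non-convex losses, the exact exponent is $\max\{\kappa-3\gamma,-\kappa/2\}$, so the threshold for finding stationary points drops to $\gamma=\kappa/3$. One explicit convex problem with three samples attains the exponent $\kappa-3\gamma$ for all $\gamma<\kappa/2$, almost surely and from every initial point.
\end{abstract}

\section{Introduction}

Does Adam \citep{kingma} find stationary points under the assumptions that suffice for SGD? The standard assumptions are that the loss is smooth and bounded below and that the stochastic gradient satisfies the ABC inequality \citep{khaled}. \citet{jin24} gave a positive answer for the schedules
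\[
\eta_t\asymp t^{-1/2-\delta},\qquad 1-\beta_{2,t}\asymp t^{-\gamma},
\]
with $1\le\gamma\le1+2\delta$, and their asymptotic results need $\gamma>1$. With these schedules, each coordinate's learning rate is monotone and the second-moment estimate remembers the whole run. Both features disappear when $\gamma<1$. This range contains the usual algorithm, with constant $\beta_2$, as its endpoint.

One might expect any $\gamma>0$ to be enough, as it is when the stochastic gradients have bounded second moments \citep{zou}. We show that this is false under the ABC inequality, and we compute exactly how Adam compares with SGD. Put $\kappa=1/2-\delta$, so that $\sum_{t\le T}\eta_t\asymp T^\kappa$, and let
\[
\mathcal G_T:=\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|.
\]
For SGD, $\mathcal G_T=\cO(T^{-\kappa/2})$. Our main result, Theorem~\ref{thm:exact}, is that the worst-case exponent of $\mathcal G_T$ for Adam is
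\begin{equation}\label{eq:main}
\mathcal E_{\rm ABC}=\begin{cases}\kappa-\frac34\gamma,&0\le\gamma<\kappa,\\ -\kappa/2,&\kappa<\gamma\le1,\end{cases}
\qquad\qquad
\mathcal E_{\rm sum}=\max\{\kappa-3\gamma,\,-\kappa/2\},
\end{equation}
over all ABC problems and over those that are smooth finite sums, respectively.

Three consequences stand out. First, the gradient norm can tend to infinity although $\beta_{2,t}\to1$ at a polynomial speed. Second, for general oracles the exponent jumps at $\gamma=\kappa$, from growth like $T^{\kappa/4}$ directly to the rate of SGD. Third, finite sums have three phases. Adam matches SGD if $\gamma>\kappa/2$. If $\kappa/3<\gamma<\kappa/2$, the average gradient vanishes but the loss can tend to infinity. If $\gamma<\kappa/3$, the gradient can tend to infinity too. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering
\caption{Assumptions, second-moment schedules and conclusions about the gradient norm.}\label{tab}
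\resizebox{\textwidth}{!}{%
\begin{tabular}{l|c|c|c}
\hline
\textbf{Reference}&\textbf{Stochastic Gradient}&$1-\beta_{2,t}$&\textbf{Conclusion}\\\hline
\citet{zou}&Bounded second moment&$t^{-\gamma}$, $\gamma>0$&Vanishing upper bound\\\hline
\citet{zhang22,zhang26}&Finite sum, affine variance&Small constant&Reaches a neighborhood\\\hline
\citet{jin24}&ABC&$t^{-\gamma}$, $\gamma\ge1$&SGD-type rate; a.s.\ and $L_1$ if $\gamma>1$\\\hline
\citet{jin26b}&Generalized ABC&$1/T$&Finite-horizon rate\\\hline
\textbf{This paper}&ABC&$t^{-\gamma}$, $\gamma\in[0,1]\setminus\{\kappa\}$&Exact exponent; every $L_p$ if $\gamma>\kappa$\\\hline
\textbf{This paper}&Finite sum, ABC&$t^{-\gamma}$, $\gamma\in[0,1]$&Exact exponent; a.s.\ and $L_p$ if $\gamma>\kappa/2$\\\hline
\end{tabular}}
\end{table}

\subsection{Related Works}

\paragraph{Bounded Stochastic Gradients:}
\citet{zou} and \citet{he} allow $\beta_{2,t}$ to approach one slowly, and \citet{defossez} give bounds for constant $\beta_2$. These works bound the stochastic gradient uniformly, in mean square or almost surely. This excludes growth of the gradient by assumption.

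\paragraph{Affine Noise Variance:}
\citet{wang} obtain the optimal complexity with horizon-dependent parameters. On finite sums, \citet{zhang22,zhang26} prove that once the problem is fixed, a large constant $\beta_2$ brings Adam to a neighborhood of stationarity. Theorem~\ref{thm:sum} shows that this fails if affine variance is relaxed to the ABC inequality.

\paragraph{The ABC Inequality:}
The convergence of SGD under this condition is due to \citet{khaled}; see \citet{limilzarek} for the last iterate. The closest work on Adam is \citet{jin24}. Later, \citet{jin26a} obtained moment bounds of all orders from self-normalization under bounded variance, and \citet{jin26b} extended this approach to generalized smoothness and ABC conditions. Their rates use $\beta_2=1-1/T$, the finite-horizon analogue of $\gamma=1$.

\paragraph{Non-Convergence:}
\citet{reddi} showed that Adam underweights rare large gradients and can therefore move uphill. \citet{klabjan} gave unconstrained examples, and \citet{dereich} showed that asymmetric noise displaces the limit on quadratics. \citet{heilman} obtain positive average regret for every $(\beta_1,\beta_2)$ by perturbing the slopes $(2,-1,-1)$, with a perturbation that depends on the parameters. Our lower bounds use the same underlying bias. The new ingredient is a feedback: the bias raises the loss, a larger loss permits larger noise, and larger noise lets the bias climb steeper slopes.

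\section{Preliminaries}

\subsection{Adam}
Fix $w_1\in\R^d$, $m_0=0$, $v_0\ge0$ and $\mu>0$. At time $t$ an oracle uses a fresh independent sample to return a stochastic gradient $g_t$ at $w_t$, and Adam sets
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\qquad
w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}+\mu}.
\]
Products, quotients, roots, absolute values and inequalities of vectors are coordinatewise. We write
\[
D_t=\sqrt{v_t}+\mu,\qquad U_t=m_t/D_t,\qquad \eta_{v_t}=\eta_t/D_t,\qquad r_t=\|w_{t+1}-w_t\|=\eta_t\|U_t\|.
\]
The first $t$ samples generate $\F_t$, and $\E_{t-1}$ denotes expectation given $\F_{t-1}$.

\subsection{Assumptions}

\begin{assumpt}[\textbf{Lower Bound}]\label{a1}
$f^*:=\inf f>-\infty$.
\end{assumpt}
\begin{assumpt}[\textbf{$L$-Smoothness}]\label{a2}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumpt}
\begin{assumpt}[\textbf{ABC Inequality}]\label{a3}
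We have $\E_{t-1}g_t=\nabla f(w_t)$ and, for constants $A,B,C\ge0$,
\[
\E_{t-1}\|g_t\|^2\le A(f(w_t)-f^*)+B\|\nabla f(w_t)\|^2+C.
\]
\end{assumpt}
These are the assumptions of \citet{jin24}. We also consider the following subclass.
\begin{assumpt}[\textbf{Smooth Finite Sum}]\label{a4}
We have $f=\frac1n\sum_{j=1}^nf_j$, each $\nabla f_j$ is $L$-Lipschitz, and $g_t=\nabla f_{j_t}(w_t)$ with independent uniform indices $j_t$.
\end{assumpt}

\subsection{Comparison with Other Stochastic Gradient Assumptions}
Affine variance is the case $A=0$. The term with $A$ is what makes the ABC inequality automatic in empirical risk minimization: a nonnegative $L$-smooth $f_j$ satisfies $\|\nabla f_j\|^2\le2Lf_j$. Thus an average of smooth nonnegative losses satisfies all four assumptions, with no separate hypothesis on the noise.

\subsection{Hyperparameter Settings}\label{setting}
Throughout the paper,
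\[
\eta_t=\eta_1t^{-1/2-\delta}=\eta_1t^{\kappa-1},\qquad \alpha_t:=1-\beta_{2,t}=\alpha_1t^{-\gamma},
\]
where $\delta\in(0,\frac12)$, $\gamma\in[0,1]$, $\eta_1>0$, $\alpha_1\in(0,1)$ and $\beta_1\in[0,1)$. If $\gamma=0$ we impose the usual condition $\beta_1^2<\beta_2$.

The symbols $\lesssim$, $\asymp$ and $\cO$ hide constants that depend on the problem, the initial state, the hyperparameters (including $\mu$) and the moment order, but not on time. These constants are deterministic, except in statements marked ``almost surely''. The running maximum
\[
F_t:=1+\max_{k\le t}(f(w_k)-f^*)
\]
is $\F_{t-1}$-measurable. Since $\|\nabla f\|^2\le2L(f-f^*)$,
\begin{equation}\label{eq:abc}
\|\nabla f(w_t)\|^2\le\E_{t-1}\|g_t\|^2\lesssim F_t.
\end{equation}
Under Assumption~\ref{a4} this also gives $\|g_t\|^2\lesssim F_t$.

\section{Theoretical Results}

\subsection{Non-Asymptotic Sample Complexity}

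\begin{thm}[\textbf{Sample Complexity}]\label{thm:upper}
Consider either of the following cases.
\begin{itemize}
\item[(a)] Assumptions~\ref{a1}--\ref{a3} hold. Put $R_T=T^{\kappa-\gamma/2}$ if $\gamma\le\kappa$, and $R_T=1$ if $\gamma>\kappa$.
\item[(b)] Assumptions~\ref{a1}--\ref{a4} hold. Put $R_T=\sum_{t\le T}t^{\kappa-1-2\gamma}$.
\end{itemize}
Then, for every $p\in[1,\infty)$ and $T\ge1$,
\[
\|F_T\|_{L_p}\lesssim R_T^2,\qquad
\sum_{t=1}^T\eta_t\big(\E\|\nabla f(w_t)\|\big)^2\lesssim R_T^3,\qquad
\mathcal G_T\lesssim R_T^{3/2}\,T^{-\kappa/2}.
\]
\end{thm}

\subsection{Asymptotic Convergence}

\begin{thm}[\textbf{Last-Iterate Convergence}]\label{thm:conv}
(a) Under Assumptions~\ref{a1}--\ref{a3}, if $\gamma>\kappa$, then $\E\|\nabla f(w_t)\|^p\to0$ for every $p\in[1,\infty)$.

(b) Under Assumptions~\ref{a1}--\ref{a4}, if $\gamma>\kappa/2$, then $\nabla f(w_t)\to0$ almost surely and in $L_p$ for every $p\in[1,\infty)$.
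\end{thm}

\begin{rem}
Part (a) is false for SGD when $p>2$. Take $f(w)=w^2/2$ and additive noise with finite variance and infinite $p$-th moment. Then $\E|w_t|^p=\infty$ for all $t\ge2$.
\end{rem}

\subsection{Asymptotic Divergence}

\begin{thm}[\textbf{Divergence under the ABC Inequality}]\label{thm:abc}
Let $0<\gamma<\kappa$ and $\varepsilon>0$. There is a problem on $\R^2$ with i.i.d.\ samples that satisfies Assumptions~\ref{a1}--\ref{a3} and has the following property. For $w_1=(1,0)$ and every choice of the remaining hyperparameters, with positive probability,
\[
\|\nabla f(w_t)\|\ge t^{\kappa-3\gamma/4-\varepsilon}\quad\text{and}\quad f(w_t)-f^*\ge t^{2\kappa-\gamma-\varepsilon}\qquad\text{for all large }t.
\]
\end{thm}

\begin{thm}[\textbf{One Worst-Case Finite Sum}]\label{thm:sum}
There are three nonnegative convex functions $f_1,f_2,f_3$ on $\R^6$ with Lipschitz gradients, whose average $f$ attains its minimum, with the following property. For every choice of hyperparameters in Subsection~\ref{setting} with $\gamma<\kappa/2$, and every $w_1$, $v_0$ and $\mu$, almost surely
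\[
\|\nabla f(w_t)\|\ge t^{\kappa-3\gamma-o(1)}\quad\text{and}\quad f(w_t)-f^*\ge t^{2(\kappa-2\gamma)-o(1)}.
\]
\end{thm}

In particular, the gradient norm on this problem tends to infinity whenever $\gamma<\kappa/3$. This includes every constant $\beta_2$.

\subsection{Exact Exponents}
Fix the hyperparameters. Let $\mathcal E_{\rm ABC}$ be the supremum of $\limsup_{T}\ln\mathcal G_T/\ln T$ over all problems satisfying Assumptions~\ref{a1}--\ref{a3} and all initial points. Define $\mathcal E_{\rm sum}$ in the same way with Assumptions~\ref{a1}--\ref{a4}. Each problem is held fixed as $T\to\infty$.

\begin{thm}[\textbf{Exact Worst-Case Exponents}]\label{thm:exact}
The formulas \eqref{eq:main} hold, the first for all $\gamma\in[0,1]\setminus\{\kappa\}$ and the second for all $\gamma\in[0,1]$.
\end{thm}

\section{Framework for Analyzing Adam}
This section states the estimates and constructions behind the theorems. Assumptions~\ref{a1}--\ref{a3} are always in force. All proofs are in the appendix.

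\subsection{Key Properties of Adaptive Learning Rates}
For $\gamma<1$ the learning rates $\eta_{v_t}$ need not be monotone. The following three pathwise facts replace monotonicity. The second is a windowed form of the usual logarithmic telescoping bound \citep{ward,defossez}.

\begin{property}\label{p1}
There is $\bar\beta\in(0,1)$ such that $\beta_1^{t-k}/D_t\lesssim\bar\beta^{t-k}/D_k$ for $k\le t$. Moreover,
\[
\|g_t/D_t\|+\|U_t\|\lesssim t^{\gamma/2},\qquad r_t\lesssim1,\qquad F_t\lesssim t^2.
\]
\end{property}

\begin{property}\label{p2}
The variable $G:=1+\ln(1+\sum_tt^{-4}\|g_t\|^2)$ has moments of all orders, and $G\lesssim1$ if $\|g_t\|\lesssim t$. For $t\ge2$ and $t/2\le s\le t$,
\[
\sum_{k=s}^t\big(\|g_k/D_k\|^2+\|U_k\|^2\big)\lesssim t-s+G\,t^\gamma\ln t.
\]
Consequently, $\sum_tr_t^2\ln^2(t+1)\lesssim G$.
\end{property}

\begin{property}\label{p3}
Suppose that $\gamma<1/2$ and $\|g_t\|\lesssim t$, and let $\ell_t=\lceil t^\gamma\ln^2t\rceil$. Then $\sum_{k=t-\ell_t}^tr_k=o(1)$. In each of $m_t$ and $v_t$, the times in $(t-\ell_t,t]$ have total weight $1-o(t^{-2})$, and all earlier terms contribute $o(1)$. These bounds are deterministic.
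\end{property}

The condition $\|g_t\|\lesssim t$ always holds under Assumption~\ref{a4}.

\subsection{Handling the Momentum Term}
Following \citet{liu} and \citet{jin24}, let $u_t=w_t+\frac{\beta_1}{1-\beta_1}(w_t-w_{t-1})$, with $w_0=w_1$ and $\eta_0=\eta_1$. Substituting the update gives
\begin{align}
u_{t+1}-u_t&=-\eta_{v_t}g_t+\frac{\beta_1}{1-\beta_1}(\eta_{v_{t-1}}-\eta_{v_t})m_{t-1}\label{eq:u1}\\
&=-\eta_{v_{t-1}}(g_t-e_t),\qquad e_t:=\frac{U_t}{1-\beta_1}\Big(D_t-\frac{\eta_t}{\eta_{t-1}}D_{t-1}\Big).\label{eq:u2}
\end{align}
We have $\|u_t-w_t\|\lesssim r_{t-1}\lesssim1$. Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ therefore give
\begin{equation}\label{eq:smooth}
\begin{gathered}
f(u_{t+1})-f(u_t)\le\nabla f(w_t)^\top(u_{t+1}-u_t)+\cO(r_t^2+r_{t-1}^2),\\
1+f(w_t)-f^*\asymp1+f(u_t)-f^*.
\end{gathered}
\end{equation}

\subsection{Establishing the Approximate Descent Inequalities}
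For general oracles we compare $D_t$ with a predictable surrogate, in the manner of \citet{ward}. Let
\[
\tilde D_t=\sqrt{\beta_{2,t}v_{t-1}}+\sqrt{\alpha_tF_t}+\mu,\qquad Y_t=1+\|U_{t-1}\|^2+\E_{t-1}\|g_t/D_t\|^2.
\]

\begin{lemma}[\textbf{Descent under the ABC Inequality}]\label{lem:d1}
There are martingale differences $M_t$ with $|M_t|\lesssim\sqrt{F_t}\,(r_t+\E_{t-1}r_t)$ such that
\[
f(u_{t+1})-f(u_t)\le-\frac{\eta_t}2\sum_i\frac{(\nabla_if(w_t))^2}{\tilde D_{t,i}}
+\cO\Big(\eta_tY_t\min\{\alpha_tF_t,\sqrt{\alpha_tF_t}\}+r_t^2+r_{t-1}^2\Big)+M_t.
\]
\end{lemma}

The minimum explains the jump in \eqref{eq:main}. While $\alpha_tF_t\le1$ the error is multiplicative, and it is harmless if $\sum_t\eta_t\alpha_t<\infty$, that is, if $\gamma>\kappa$. For $\gamma<\kappa$ the loss can pass the level $1/\alpha_t$, after which $\sqrt{F_t}$ can gain $\eta_t\sqrt{\alpha_t}$ per step.

On a finite sum, a large gradient cannot be a surprise, because the same sample was drawn recently at a nearby point. Concentration of $v_t$ on finite sums is also central in \citet{zhang22,zhang26}. We need a version that is uniform in the size of the gradient. Write $\sigma_i(w)=\max_j|\nabla_if_j(w)|$.

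\begin{lemma}[\textbf{Slow Variation of the Denominator}]\label{lem:slow}
Under Assumption~\ref{a4} there is a random time $t_*$ with moments of all orders such that the following hold for $t\ge t_*$.
\begin{itemize}
\item[(i)] If $\gamma>0$, then $|D_t-D_{t-1}|\lesssim\alpha_tD_{t-1}+\eta_t\ln^2t$.
\item[(ii)] If $\gamma<1/2$, then $\sqrt{v_{t-1,i}}\le\sigma_i(w_t)+o(1)$. If also $\gamma>0$, then $\sigma_i(w_t)\lesssim\sqrt{v_{t-1,i}}+o(1)$.
\end{itemize}
\end{lemma}

\begin{lemma}[\textbf{Descent on Finite Sums}]\label{lem:d2}
Under Assumption~\ref{a4}, if $\gamma>0$ and $t\ge t_*$, then $|e_t|\lesssim|U_t|(\alpha_tD_{t-1}+\eta_t\ln^2t)$ and
\[
f(u_{t+1})-f(u_t)\le-\frac12\sum_i\eta_{v_{t-1},i}(\nabla_if(w_t))^2
+\cO\big(\eta_t\alpha_t^2\|U_t\|^2\|D_{t-1}\|+r_t^2+r_{t-1}^2\big)+M'_t,
\]
where $M'_t=\sum_i\eta_{v_{t-1},i}\nabla_if(w_t)(\nabla_if(w_t)-g_{t,i})$ is a martingale difference.
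\end{lemma}

\subsection{Constructing the Hard Problems}\label{hard}

\subsubsection{General Oracles}
One coordinate climbs and raises the loss. The resulting noise allowance is spent on a second coordinate, which is then too slow to leave a steep slope. Put $\br x=\sqrt{1+x^2}$ and choose
\[
\gamma/\kappa<\lambda<\min\{1,4\gamma/\kappa\},\qquad 1-\lambda/4<b<1.
\]
Define
\begin{equation}\label{eq:hard1}
f(x,y)=\br x^{2-\lambda}\Big(4+\arctan\frac y{\br x^b}\Big),\qquad
g=\Big(\partial_xf\cdot\Big(\frac{2\,\mathbb I[\xi\le p(x)]}{p(x)}-1\Big),\ \partial_yf+2\epsilon\,\phi(x)\Big).
\end{equation}
Here $p(x)=\frac12\br x^{-\lambda}$, $\phi(x)=\br x^{1-\lambda/2}$, $\xi$ is uniform on $[0,1]$, and $\epsilon$ is an independent fair sign. Oracles that reverse the gradient except at rare spikes go back to \citet{reddi}, and one of this form is used by \citet{jin26b}.

\subsubsection{Finite Sums}
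Here a single problem has to exploit a bias of any size. It has a flat valley, whose walls offer arbitrarily gentle slopes up to arbitrary heights. Let $\nu(\tau)=\frac13e^{-\ln^2\tau}$, which is increasing on $(0,1]$, and let
\[
\rho(X,Z)=\int_0^1\big[(Z-\tau X)_++(-Z-\tau X)_+\big]\nu(\tau)\,d\tau.
\]
For $x\in\R^3$, let $\bar x$ be the mean of its entries and $x^\circ=x-\bar x\mathbf 1$. Let $a_1=(2,-1,-1)$, $a_2=(-1,2,-1)$ and $a_3=(-1,-1,2)$. For $w=(x,z)\in\R^3\times\R^3$, put $s=\sqrt{1+\rho(\bar x,\bar z)^2}$ and
\begin{equation}\label{eq:hard2}
f_j(w)=\Phi_j(x^\circ,s)+\Phi_j(z^\circ,s),\qquad
\Phi_j(P,s)=\frac{\|P\|^2+s^2}2+\frac1{50}\,\frac{s^2\,a_j^\top P}{\sqrt{\|P\|^2+s^2}}.
\end{equation}
The average is
\[
f(w)=1+\tfrac12\|x^\circ\|^2+\tfrac12\|z^\circ\|^2+\rho(\bar x,\bar z)^2,\qquad f^*=f(0)=1.
\]

Call coordinate $i$ \emph{$\omega$-skewed at $w$} if there is $q\ge1/100$ such that two of the three numbers $\nabla_if_j(w)$ are at most $-q$, the third is at most $(2+\omega)q$, and all three are at most $120q$ in absolute value.

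\begin{lemma}[\textbf{Geometry}]\label{lem:geo}
The functions \eqref{eq:hard2} have the following properties.
\begin{itemize}
\item[(i)] They are nonnegative and convex, and their gradients are Lipschitz.
\item[(ii)] Let $\theta\in(0,1)$ satisfy $h:=\nu(\theta)\le1/300$, and put $y=(\theta x,z)\in\R^6$. Every coordinate $i$ with $y_i\le\min_ky_k+\theta h$ is $900h$-skewed at $w=(x,z)$.
\item[(iii)] For all $w$ and $i$, $|\nabla_if(w)|/(1+\sigma_i(w))\lesssim\|\nabla f(w)\|/\sqrt{f(w)}$.
\end{itemize}
\end{lemma}

\begin{lemma}[\textbf{Drift}]\label{lem:drift}
Run Adam on \eqref{eq:hard2} with $\gamma<\kappa/2$. For $t\ge2$ put $N_t=\lceil\ln^2t\rceil$, $t'=t-N_t+1$ and $\bar U_t=\E[U_t\mid\F_{t'-1}]$. There are deterministic $c_0,\omega_0>0$ such that, almost surely for all large $t$, we have $\bar U_{t,i}\le-c_0\alpha_t$ for every coordinate $i$ that is $\omega_0\alpha_t$-skewed at $w_{t'}$.
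\end{lemma}

Together these lemmas say that, for a suitable $\theta$, the smallest entry of $(\theta x,z)$ drifts upward \emph{at every point of $\R^6$}. A soft minimum of these entries therefore increases along the run. The parameter $\theta$ enters only the analysis, which is why one problem serves all hyperparameters.

\section{Conclusion}
Under the ABC inequality, Adam has the rate of SGD if $\gamma+\delta>1/2$, and its gradient can grow polynomially if $\gamma+\delta<1/2$. On smooth finite sums the corresponding boundaries are $2\gamma+\delta=1/2$ for the rate of SGD and $3\gamma+\delta=1/2$ for gradient growth. The exponents are exact in each of these regions.

We have not determined $\mathcal E_{\rm ABC}$ at the jump $\gamma=\kappa$, nor whether the last gradient vanishes on all finite sums when $\kappa/3\le\gamma\le\kappa/2$. For general oracles we claim convergence in $L_p$ only. Unlike those of \citet{jin24}, our constants depend on $1/\mu$.

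\appendix

\section{Proofs of the Properties of Adaptive Learning Rates}

\begin{proof}[Proof of Property~\ref{p1}]
We have $D_t\ge\sqrt{\beta_{2,t}}D_{t-1}$. Choose $c\in(\beta_1,1)$ with $\sqrt{\beta_{2,t}}\ge c$ for all large $t$. Then $D_t\gtrsim c^{t-k}D_k$, so any $\bar\beta\in(\beta_1/c,1)$ works. Since $|g_k|/D_k\le\alpha_k^{-1/2}$,
\begin{equation}\label{eq:U}
|U_t|\lesssim\sum_{k\le t}\bar\beta^{t-k}|g_k|/D_k\lesssim t^{\gamma/2}.
\end{equation}
As $\gamma\le1$, we get $r_t\lesssim1$ and $\|w_t\|\lesssim t$. Smoothness gives $F_t\lesssim t^2$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p2}]
By \eqref{eq:abc}, $\E\|g_t\|^2\lesssim t^2$, so $\E e^G<\infty$. Fix a coordinate and put $V_k=v_k+\mu^2\le D_k^2$. Since $V_k\ge\beta_{2,k}V_{k-1}+\alpha_kg_k^2$,
\[
\frac{\alpha_kg_k^2}{D_k^2}\le1-\frac{\beta_{2,k}V_{k-1}}{V_k}\le\ln\frac{V_k}{V_{k-1}}+\frac{\alpha_k}{1-\alpha_1}.
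\]
Sum over $k\in[s,t]$, where $\alpha_k\asymp t^{-\gamma}$, and use $V_{s-1}\ge\mu^2$ and $v_t\le v_0+t^4e^G$. This bounds $\sum_k(g_k/D_k)^2$ as claimed.

By \eqref{eq:U} and Cauchy--Schwarz, $U_k^2\lesssim\sum_{l\le k}\bar\beta^{k-l}(g_l/D_l)^2$. In the sum over $k\in[s,t]$, the indices $l\ge s$ are covered by the previous bound, and the others contribute $\cO(t^\gamma)$. Finally, the block $[t/2,t]$ contributes $\cO(Gt^{-2\delta}\ln^3t)$ to $\sum_kr_k^2\ln^2(k+1)$, which is summable over dyadic $t$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p3}]
Property~\ref{p2} and Cauchy--Schwarz give $\sum_{k=t-\ell_t}^tr_k\lesssim\eta_t\ell_t\to0$. The weights of $m_{t-\ell_t}$ in $m_t$ and of $v_{t-\ell_t}$ in $v_t$ are at most $\beta_1^{\ell_t}$ and $e^{-\alpha_1\ln^2t}$. Both decay faster than any power of $t$, and these two vectors are $\cO(t^2)$.
\end{proof}

\section{Lemmas in Probability Theory and Real Analysis}

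\begin{lemma}[Classical; see \citealp{burkholder,garsia}]\label{lem:prob}
Let $p\in[1,\infty)$.
\begin{itemize}
\item[(i)] If $X_t\ge0$, then $\|\sum_t\E_{t-1}X_t\|_{L_p}\le p\|\sum_tX_t\|_{L_p}$.
\item[(ii)] For martingale differences $X_t$, $\|\sup_T|\sum_{t\le T}X_t|\|_{L_p}\le K_p\|(\sum_tX_t^2)^{1/2}\|_{L_p}$.
\item[(iii)] For square-integrable martingale differences $X_t$, the series $\sum_tX_t$ converges almost surely on the event $\{\sum_t\E_{t-1}X_t^2<\infty\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:real}
(i) If $|\sum_{t=s}^kX_t|\le K$ for $s\le k\le T$ and $c_t\ge0$ is monotone, then $|\sum_{t=s}^Tc_tX_t|\le2K\max\{c_s,c_T\}$.

(ii) If $c_t\ge0$, $\sum_t\eta_tc_t^2<\infty$ and $|c_{t+1}-c_t|\le K\eta_t$, then $c_t\to0$.
\end{lemma}
\begin{proof}
Part (i) is summation by parts. For (ii), $|c_{t+1}^3-c_t^3|\le3K\eta_t(c_t+K\eta_t)^2$ is summable. So $c_t$ converges, and the limit is zero because $\sum_t\eta_t=\infty$.
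\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:d1}}
Fix a coordinate $i$ and omit it from the notation. Put $a=\sqrt{\alpha_tF_t}$ and $D^-=\sqrt{\beta_{2,t}v_{t-1}}+\mu$. Then $\tilde D_t=D^-+a$ and $D^-\le D_t\le D^-+\sqrt{\alpha_t}|g_t|$. By Cauchy--Schwarz and \eqref{eq:abc},
\[
\Big|\E_{t-1}\frac{g_t}{D_t}-\frac{\nabla_if(w_t)}{\tilde D_t}\Big|
\le\frac1{\tilde D_t}\E_{t-1}\Big[\frac{|g_t|}{D_t}\,|\tilde D_t-D_t|\Big]\lesssim\frac{a\sqrt{Y_t}}{\tilde D_t}.
\]
Next, $0\le D_{t-1}-D^-\lesssim\alpha_tD^-$. Jensen's inequality gives
\[
\E_{t-1}\frac{D_t-D^-}{D_t}\le\E_{t-1}\frac{\sqrt{\alpha_t}|g_t|}{D^-+\sqrt{\alpha_t}|g_t|}\lesssim\frac a{\tilde D_t}.
\]
Also, $\eta_{t-1}-\eta_t\lesssim\eta_t/t\lesssim\eta_t\alpha_t$. The momentum term in \eqref{eq:u1} is a constant multiple of $U_{t-1}(\eta_{t-1}-\eta_tD_{t-1}/D_t)$. These estimates therefore yield
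\[
\E_{t-1}[u_{t+1}-u_t]=-\eta_t\frac{\nabla_if(w_t)}{\tilde D_t}+\cO\Big(\eta_t\sqrt{Y_t}\Big(\frac a{\tilde D_t}+\alpha_t\Big)\Big).
\]
Multiply by $\nabla_if(w_t)$. By Young's inequality and \eqref{eq:abc}, the result is at most
\[
-\frac{\eta_t(\nabla_if(w_t))^2}{2\tilde D_t}+\cO\Big(\eta_tY_t\Big(\frac{a^2}{\tilde D_t}+\alpha_t\sqrt{F_t}\Big)\Big).
\]
Both terms in the inner parentheses are $\cO(\min\{a^2,a\})$, because $\tilde D_t\ge\mu+a$ and $F_t\ge1$. Sum over $i$ and apply \eqref{eq:smooth} with
\[
M_t=\nabla f(w_t)^\top(u_{t+1}-\E_{t-1}u_{t+1})=-\frac{\eta_t}{1-\beta_1}\nabla f(w_t)^\top(U_t-\E_{t-1}U_t).
\]
The bound on $|M_t|$ follows from \eqref{eq:abc}.\qed

\subsection{Proof of Theorems~\ref{thm:upper}(a) and \ref{thm:conv}(a)}
Let $Z_T=\sum_{t\le T}\eta_t\sum_i(\nabla_if(w_t))^2/\tilde D_{t,i}$ and $M^*=\sup_T|\sum_{t\le T}M_t/\sqrt{F_t}|$. By Property~\ref{p2} and Lemma~\ref{lem:prob}(i)--(ii), $M^*$ has moments of all orders. By Lemma~\ref{lem:real}(i), $|\sum_{t\le T}M_t|\le2M^*\sqrt{F_T}$. Summing Lemma~\ref{lem:d1} and using \eqref{eq:smooth}, we bound $1+f(w_{T+1})-f^*+Z_T$ by the right side below. That side is nondecreasing in $T$, so
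\begin{equation}\label{eq:sum1}
F_T+Z_T\lesssim G+M^*\sqrt{F_T}+\sum_{t\le T}\eta_tY_t\min\{\alpha_tF_t,\sqrt{\alpha_tF_t}\}.
\end{equation}

\emph{Case $\gamma\le\kappa$.} Put $J_T=\sum_{t\le T}\eta_t\sqrt{\alpha_t}Y_t$. Young's inequality in \eqref{eq:sum1} gives $F_T+Z_T\lesssim G+(M^*+J_T)^2$. Lemma~\ref{lem:prob}(i) and Property~\ref{p2} on dyadic blocks give $\|J_T\|_{L_p}\lesssim T^{\kappa-\gamma/2}$ for every $p$.

\emph{Case $\gamma>\kappa$.} Put $\varepsilon=(\gamma-\kappa)/2$ and $J=1+\sum_tt^\varepsilon\eta_t\alpha_tY_t$. The same two results show that $J$ has moments of all orders. Since $F_t\lesssim t^2$, splitting at any $s\ge1$ gives
\[
\sum_{t\le T}\eta_t\alpha_tY_tF_t\lesssim Js^2+Js^{-\varepsilon}F_T.
\]
This holds pathwise, so we may take $s=(KJ)^{1/\varepsilon}$. For a large constant $K$, the last term is absorbed by the left side of \eqref{eq:sum1}. Hence
\[
F_T+Z_T\lesssim G+(M^*)^2+J^{1+2/\varepsilon}\qquad\text{for all }T.
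\]

In both cases $\|F_T+Z_T\|_{L_p}\lesssim R_T^2$. For $t\le T$, \eqref{eq:abc} gives $\E v_{t-1,i}\lesssim\E F_T$, so $\E\tilde D_{t,i}\lesssim R_T$. By Cauchy--Schwarz,
\[
\big(\E\|\nabla f(w_t)\|\big)^2\le\E\sum_i\frac{(\nabla_if(w_t))^2}{\tilde D_{t,i}}\cdot\E\sum_i\tilde D_{t,i}.
\]
Multiplying by $\eta_t$ and summing proves the second bound of Theorem~\ref{thm:upper}. The third follows from the second by Cauchy--Schwarz and $T\eta_T\asymp T^\kappa$.

If $\gamma>\kappa$, then $F_\infty=\sup_tF_t$ has moments of all orders, and $\E r_t\le\eta_t\E\|m_t\|/\mu\lesssim\eta_t$. Lemma~\ref{lem:real}(ii) applies to $c_t=\E\|\nabla f(w_t)\|$ and gives convergence in $L_1$. Domination by a multiple of $\sqrt{F_\infty}$ gives convergence in every $L_p$.\qed

\subsection{Proof of Lemma~\ref{lem:slow}}
Call $t$ \emph{balanced} if, for every integer $\ell\in[\ln^2t,t]$, each index occurs at least $\ell/(2n)$ times among $j_{t-\ell+1},\dots,j_t$. By the Chernoff bound, $t$ fails to be balanced with probability at most $\sum_{\ell\ge\ln^2t}ne^{-\ell/(8n)}$. This decays faster than any power of $t$. So there is $t_*$, with moments of all orders, such that every $t\ge t_*-1$ is balanced. We take $t_*$ larger than the deterministic thresholds needed below.

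(i) Fix a coordinate. If $\ell\le t^\gamma/2$ and $t-\ell<k\le t$, then the weight of $g_k^2$ in $v_t$ is
\begin{equation}\label{eq:weight}
\alpha_k\prod_{l=k+1}^t(1-\alpha_l)\ge(1-\alpha_1)\alpha_t,
\end{equation}
since $\sum_{l=k+1}^t\alpha_l\le\alpha_1$. Property~\ref{p2} and Cauchy--Schwarz also give $L\|w_k-w_t\|\le K\eta_t\sqrt{\ell t^\gamma\ln t}$ for a constant $K>0$. Put $\ell_*=g_t^2/(4K^2\eta_t^2t^\gamma\ln t)$. We claim that
\begin{equation}\label{eq:claim}
\alpha_tg_t^2\lesssim\sqrt{v_t}\,\big(\alpha_t\sqrt{v_t}+\eta_t\ln^2t\big).
\end{equation}

If $\ell_*<1+\ln^2t$, then $\sqrt{\alpha_t}|g_t|\lesssim\eta_t\ln^2t$. Multiplying by $\sqrt{\alpha_t}|g_t|\le\sqrt{v_t}$ proves \eqref{eq:claim}.

Otherwise take $\ell=\lfloor\min\{\ell_*,t^\gamma/2\}\rfloor\ge\ln^2t$. At least $\ell/(2n)$ times $k\in(t-\ell,t]$ have $j_k=j_t$. At each of them, $|g_k|\ge|g_t|-L\|w_k-w_t\|\ge|g_t|/2$. By \eqref{eq:weight},
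\[
v_t\gtrsim\alpha_t\ell g_t^2\gtrsim\min\Big\{g_t^2,\ \frac{\alpha_t^2g_t^4}{\eta_t^2\ln t}\Big\},
\]
and either alternative gives \eqref{eq:claim}.

Since $v_t-v_{t-1}=\alpha_t(g_t^2-v_{t-1})$, it follows that
\[
|D_t-D_{t-1}|\lesssim\alpha_t(D_t+D_{t-1})+\eta_t\ln^2t.
\]
Use $D_t\le D_{t-1}+|D_t-D_{t-1}|$ and $\alpha_t\to0$ to conclude.

(ii) The first bound follows from Property~\ref{p3}, because $\sigma_i$ is Lipschitz. For the second, take $j$ with $|\nabla_if_j(w_t)|=\sigma_i(w_t)$. This index makes up at least a fraction $1/(2n)$ of the last $\lfloor(t-1)^\gamma/2\rfloor$ samples before time $t$. At these times $|g_{k,i}|\ge\sigma_i(w_t)-o(1)$ by Property~\ref{p3}. Apply \eqref{eq:weight} at time $t-1$.\qed

\subsection{Proof of Lemma~\ref{lem:d2}}
The bound on $e_t$ follows from \eqref{eq:u2}, Lemma~\ref{lem:slow}(i) and $1-\eta_t/\eta_{t-1}\le1/t\lesssim\alpha_t$. It implies
\[
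\eta_{v_{t-1}}e_t^2\lesssim\eta_t\alpha_t^2U_t^2D_{t-1}+\eta_t^2U_t^2.
\]
Insert \eqref{eq:u2} into \eqref{eq:smooth} and use $\nabla_if\cdot e_{t,i}\le\frac12(\nabla_if)^2+\frac12e_{t,i}^2$.\qed

\subsection{Proof of Theorems~\ref{thm:upper}(b) and \ref{thm:conv}(b)}
For $\gamma=0$ the statement is contained in part (a), so let $\gamma>0$. We have $\|D_{t-1}\|\lesssim\sqrt{F_t}$ and $|M'_t|\lesssim\eta_tF_t$. Since $\sum_tt^\delta\eta_t^2<\infty$, the variable
\[
M^*=\sup_T\Big|\sum_{t\le T}t^{\delta/2}M'_t/F_t\Big|
\]
has moments of all orders by Lemma~\ref{lem:prob}(ii). Two applications of Lemma~\ref{lem:real}(i) give $|\sum_{t=s}^TM'_t|\lesssim M^*s^{-\delta/2}F_T$ for all $s\le T$. Property~\ref{p2} on dyadic blocks gives $\sum_{t\le T}\eta_t\alpha_t^2\|U_t\|^2\lesssim R_T$.

Sum Lemma~\ref{lem:d2} from an integer $s\ge t_*$, use $F_s\lesssim s^2$, and take the running maximum as in \eqref{eq:sum1}. For $T\ge s$,
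\[
F_T+\frac1{\sqrt{F_T}}\sum_{t=s}^T\eta_t\|\nabla f(w_t)\|^2\lesssim s^2+R_T\sqrt{F_T}+M^*s^{-\delta/2}F_T.
\]
Choose $s=t_*+\lceil(KM^*)^{2/\delta}\rceil$, with $K$ large enough to absorb the last term. This $s$ has moments of all orders. Times before $s$ are covered by $F_t\lesssim t^2$. Hence, for all $T$,
\[
F_T\lesssim s^2R_T^2,\qquad\sum_{t\le T}\eta_t\|\nabla f(w_t)\|^2\lesssim s^3R_T^3.
\]
Theorem~\ref{thm:upper}(b) follows by taking moments. If $\gamma>\kappa/2$, then $R_T$ is bounded and $r_t\lesssim s\eta_t$. Lemma~\ref{lem:real}(ii), applied pathwise, gives $\nabla f(w_t)\to0$ almost surely. Since $\|\nabla f(w_t)\|\lesssim s$, convergence in $L_p$ follows.\qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:abc}}
\emph{Step 1: the assumptions hold for \eqref{eq:hard1}.} With $\zeta=y/\br x^b$,
\[
\partial_xf=x\br x^{-\lambda}\Big[(2-\lambda)(4+\arctan\zeta)-\frac{b\zeta}{1+\zeta^2}\Big],\qquad
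\partial_yf=\frac{\br x^{2-\lambda-b}}{1+\zeta^2}\in[0,\phi(x)].
\]
The bracket lies in $[1,12]$, so $\partial_xf\ge1/2$ when $x\ge1$. The derivatives $\partial_{xx}f$, $\partial_{xy}f$ and $\partial_{yy}f$ are $\cO(\br x^{-\lambda})$, $\cO(\br x^{1-\lambda-b})$ and $\cO(\br x^{2-\lambda-2b})$, respectively, so they are bounded. The oracle is unbiased, and
\[
\E\|g\|^2\lesssim(\partial_xf)^2/p(x)+\phi(x)^2\lesssim\br x^{2-\lambda}\le f.
\]
Thus Assumptions~\ref{a1}--\ref{a3} hold. Also $\|g_t\|\lesssim\br{x_t}\lesssim t$, so $G\lesssim1$ and Property~\ref{p3} applies.

\emph{Step 2: $x_t\asymp t^\kappa$ with positive probability.} Property~\ref{p2} gives $\sum_{t\le T}r_t\lesssim T^\kappa$, which is the upper bound.

Call $t$ a \emph{spike} if $\xi_t\le p(x_t)$, and \emph{clean} if $(t-\ell_t,t]$ contains no spike. At clean times, Property~\ref{p3} gives
\[
m_{t,x}=-\partial_xf(w_t)+o(1),\qquad\sqrt{v_{t,x}}\le|\partial_xf(w_t)|+o(1).
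\]
So there are deterministic $c_1>0$ and $t_1$ such that $x_{t+1}-x_t\ge c_1\eta_t$ whenever $t\ge t_1$ is clean and $x_t\ge1$. Choose $c>0$ with $c_1\sum_{t\le T}\eta_t\ge2c(T+1)^\kappa$ for all $T\ge1$.

Fix $\gamma'\in(\gamma,\kappa\lambda)$. By the strong law for independent indicators, there is $K$ such that, with positive probability, $\#\{t\le T:\xi_t\le t^{-\gamma'}\}\le KT^{1-\gamma'}$ for all $T$. By independence, the event
\[
\mathcal A=\{\xi_t>\tfrac12\text{ for all }t\le t_0\}\cap\big\{\#\{t_0<t\le T:\xi_t\le t^{-\gamma'}\}\le KT^{1-\gamma'}\text{ for all }T\big\}
\]
has positive probability for every $t_0$. We claim that, for large $t_0$, on $\mathcal A$ we have $x_t\ge1$ for all $t$ and $x_t\ge ct^\kappa$ for $t>t_0$.

Up to time $t_0$ there is no spike, so $x_t$ increases. Suppose the claim holds up to $T\ge t_0$. If $t_0$ is large, then $p(x_t)\le t^{-\gamma'}$ for $t_0<t\le T$. For each $S\le T$, the number of unclean times up to $S$ is therefore at most $KS^{1-\gamma'}\ell_S\lesssim S^{1-2\varepsilon'}$, for a fixed $\varepsilon'\in(0,\kappa)$. By Cauchy--Schwarz and Property~\ref{p2}, the sum of $r_t+c_1\eta_t$ over unclean $t\in[S/2,S]$ is $\cO(S^{\kappa-\varepsilon'})$. Summing over dyadic blocks,
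\[
x_{T+1}\ge2c(T+1)^\kappa-\cO(T^{\kappa-\varepsilon'}).
\]
The implied constant does not depend on $t_0$, so the induction closes when $t_0$ is large.

\emph{Step 3: $y_t$ is slow.} Put $\phi_t=\phi(x_t)$. We always have $\phi_t\le|g_{t,y}|\le3\phi_t$, and $\phi\ge1$ is Lipschitz. By Property~\ref{p3}, for all large $t$,
\[
D_{t-1,y}\asymp D_{t,y}\asymp\sqrt{v_{t,y}}\asymp\phi_t,\qquad|U_{t,y}|\lesssim1.
\]
Hence $|D_{t,y}-D_{t-1,y}|\le|v_{t,y}-v_{t-1,y}|/\sqrt{v_{t,y}}\lesssim\alpha_t\phi_t$, and so $|e_{t,y}|\lesssim\alpha_t\phi_t$. By \eqref{eq:u2}, the increment of $u_{t,y}$ is a martingale difference of size $\cO(\eta_t)$ plus $\cO(\eta_t(\br{x_t}^{1-\lambda/2-b}+\alpha_t))$. The martingale converges almost surely. Thus, almost surely on $\mathcal A$,
\[
|y_t|=\cO\big(t^{\kappa(2-\lambda/2-b)}+t^{\kappa-\gamma}\big)=o(t^{\kappa b}),
\]
where we used $b>1-\lambda/4>1-\gamma/\kappa$. Therefore $y_t/\br{x_t}^b\to0$, and
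\[
\partial_yf(w_t)\asymp t^{\kappa(2-\lambda-b)},\qquad f(w_t)\asymp t^{\kappa(2-\lambda)}.
\]
Take $\lambda$ close to $\gamma/\kappa$ and $b$ close to $1-\lambda/4$.\qed

\subsection{Proof of Lemma~\ref{lem:geo}}
The function $\rho$ is nonnegative, convex, positively homogeneous, even in $Z$ and nonincreasing in $X$. Away from the origin its partial derivatives are at most $1$ in absolute value, and
\begin{equation}\label{eq:rho}
\partial_Z\rho=\operatorname{sgn}(Z)\int_0^{\min\{1,|Z/X|\}}\nu(\tau)\,d\tau.
\end{equation}
Similarly, $\partial_X\rho$ is a sum of integrals of $-\tau\nu(\tau)$ with endpoints in $\{0,\min\{1,|Z/X|\},1\}$, and it is continuous across $X=0$. Since $\nu$ is bounded, $\nabla\rho$ is Lipschitz on the unit circle. By homogeneity, $\rho\nabla\rho=\nabla(\rho^2/2)$ is Lipschitz on $\R^2$.

(i) Put $Q=\sqrt{\|P\|^2+s^2}$. The function $s^2a_j^\top P/Q$ is homogeneous of degree two. It equals $\sqrt6$ times the product of the four factors $s$, $s$, $a_j^\top P/\sqrt6$ and $1/Q$. On the unit sphere, each factor has absolute value and gradient norm at most $1$. Only the last has a nonzero Hessian, and its norm is $2$. The Hessian of $s^2a_j^\top P/Q$ thus has norm at most $14\sqrt6<50$. So $\Phi_j$ is convex on $\{s\ge1\}$ and has a bounded Hessian there. It is nonnegative because $\sqrt6/50<1/2$. With $\chi=s^2/Q$, differentiation gives
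\begin{equation}\label{eq:Phi}
\nabla_P\Phi_j=\frac\chi{50}a_j+\Big(1-\frac{s^2a_j^\top P}{50Q^3}\Big)P,\qquad
\partial_s\Phi_j=s\Big(1+\frac{a_j^\top P}{50Q}\Big(2-\frac{s^2}{Q^2}\Big)\Big).
\end{equation}
The factors multiplying $P$ and $s$ lie in $[3/4,5/4]$. In particular $\Phi_j$ increases with $s$. Since $s$ is convex in $w$, so is $f_j$.

Finally, $\nabla s$ is bounded and $s\nabla s=\nabla_w(\rho^2/2)$ is Lipschitz. So $\nabla s$ is Lipschitz and $s\nabla^2s$ is bounded almost everywhere. By the chain rule and $|\partial_s\Phi_j|\le5s/4$, the locally Lipschitz map $\nabla f_j$ has an essentially bounded derivative. It is therefore Lipschitz.

(ii) Let $P\in\{x^\circ,z^\circ\}$ be the block containing coordinate $i$, and index $i$ within this block. Let $\partial\rho$ be the corresponding partial derivative at $(\bar x,\bar z)$, with $\rho\,\partial\rho=0$ at the origin. The vectors $a_j$ and $P$ are orthogonal to $\mathbf 1$, so \eqref{eq:Phi} gives
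\begin{equation}\label{eq:coord}
\nabla_if_j=\frac\chi{50}a_{j,i}+b_j,\qquad b_j=A_jP_i+\tfrac23B_j\,\rho\,\partial\rho,\qquad A_j,B_j\in[\tfrac34,\tfrac54].
\end{equation}
Put $\Delta=-\min_kP_k$. The entries of $P$ sum to zero, so $\|P\|\le\sqrt6\Delta$. The hypothesis on $i$ gives $-\Delta\le P_i\le-\Delta+h$. We claim that
\begin{equation}\label{eq:b}
b_j\le-\Delta/3+3hs.
\end{equation}
For the $x$-block this follows from $A_jP_i\le-\frac34\Delta+\frac54h$ and $\partial_X\rho\le0$.

For the $z$-block let $k(Z)=(\rho\,\partial_Z\rho)(\bar x,Z)$. By \eqref{eq:rho}, $|\partial_Z\rho|\le1/3$. Moreover, $\partial_{ZZ}\rho$ vanishes for $|Z|>|\bar x|$. For $|Z|<|\bar x|$ it is at most $1/(3|\bar x|)$, and there $\rho\le2|\bar x|/3$. Hence $0\le k'\le1/9+2/9=1/3$.

At $Z=\min\{\bar z,\theta\bar x\}$ we have $k(Z)\le hs$. Indeed, either $Z\le0$ and $k(Z)\le0$, or $0<Z\le\bar z$, in which case $\rho(\bar x,Z)\le s$ and $\partial_Z\rho(\bar x,Z)\le\nu(\theta)$. The hypothesis on $i$ also gives $z_i\le\theta\bar x+h$, so $(\bar z-\theta\bar x)_+\le\Delta+h$. Consequently,
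\[
b_j\le-\tfrac34\Delta+\tfrac54h+\tfrac56\big(hs+\tfrac13(\Delta+h)\big),
\]
which proves \eqref{eq:b}.

Now $\chi\ge s-\|P\|\ge s-\sqrt6\Delta$, so $q_1:=\chi/50+\Delta/3\ge s/50$. By \eqref{eq:coord} and \eqref{eq:b}, the two values with $a_{j,i}=-1$ are at most $-q$, where $q:=(1-150h)q_1\ge q_1/2$. The third is at most $(2+150h)q_1\le(2+900h)q$. Finally, $q\ge\max\{s/100,\Delta/6\}$ and $|\nabla_if_j|\le s+\frac54\sqrt6\Delta\le120q$.

(iii) The gradient $\nabla f$ is the orthogonal sum of $(x^\circ,z^\circ)$ and $\frac23\rho\,(\partial_X\rho\,\mathbf1,\partial_Z\rho\,\mathbf1)$. So $\|P\|+|b_j|\lesssim\|\nabla f\|$ and $\sqrt f\le s+\|\nabla f\|$. By \eqref{eq:coord} and $s\le\chi+\|P\|$, we obtain $\sqrt f\lesssim\sigma_i+\|\nabla f\|$. Multiply by $|\nabla_if|/(1+\sigma_i)$, which is at most $1$. The right side becomes at most $2\|\nabla f\|$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}
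Fix the coordinate $i$. Write $v_t=\pi v_{t'-1}+\sum_{k=t'}^tc_kg_k^2$, where the weights are deterministic and sum to one, and $c_t=\alpha_t$. We freeze the iterate at $w_{t'}$. Put $\hat g_k=\nabla_if_{j_k}(w_{t'})$ and
\[
\hat m=(1-\beta_1)\sum_{k=t'}^t\beta_1^{t-k}\hat g_k,\qquad
\hat v=\pi v_{t'-1}+\sum_{k=t'}^tc_k\hat g_k^2,\qquad\hat D=\sqrt{\hat v}+\mu.
\]
Let $m'$ be defined like $\hat m$, with $g_k$ in place of $\hat g_k$. By Property~\ref{p1}, $|m'|/D_t\lesssim t^{\gamma/2}$ and $|m_t-m'|/D_t\lesssim\bar\beta^{N_t}t^{\gamma/2}$. By the triangle inequality, both $|m'-\hat m|$ and $|D_t-\hat D|$ are at most $\max_k|g_k-\hat g_k|\lesssim N_t\eta_tt^{\gamma/2}$. Since $\hat D\ge\mu$ and $2\gamma<1/2$,
\begin{equation}\label{eq:freeze}
|U_t-\hat m/\hat D|\lesssim N_t\eta_tt^\gamma+\bar\beta^{N_t}t^{\gamma/2}=o(\alpha_t),
\end{equation}
with a deterministic bound.

Given $\F_{t'-1}$, the variable $W_k=\hat v-c_k\hat g_k^2$ is independent of $j_k$. With $\psi_k(a)=a/(\sqrt{W_k+c_ka^2}+\mu)$, it follows that
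\begin{equation}\label{eq:loo}
\E[\hat m/\hat D\mid\F_{t'-1}]=\frac{1-\beta_1}3\,\E\Big[\sum_{k=t'}^t\beta_1^{t-k}\sum_{j=1}^3\psi_k(\nabla_if_j(w_{t'}))\Bigm|\F_{t'-1}\Big].
\end{equation}
Each $\psi_k$ is odd and increasing, and $\psi_k(a)/a$ is nonincreasing for $a>0$. So if $i$ is $\omega$-skewed at $w_{t'}$ with scale $q$, then
\begin{equation}\label{eq:psi}
\sum_j\psi_k(\nabla_if_j(w_{t'}))\le\psi_k((2+\omega)q)-2\psi_k(q)\le\omega\psi_k(q)-\big[2\psi_k(q)-\psi_k(2q)\big],
\end{equation}
and the bracket is nonnegative.

We now use the bounds on $v_{t'-1}$ from Lemma~\ref{lem:slow}(ii). They define an $\F_{t'-1}$-measurable event, which almost surely holds for all large $t$. Since $1/100\le q\le\sigma_i(w_{t'})\le120q$, on this event $W_t\lesssim q^2$. Hence
\[
2\psi_t(q)-\psi_t(2q)\ge\frac{3\alpha_tq^3}{(\sqrt{W_t+4\alpha_tq^2}+\mu)^3}\gtrsim\alpha_t.
\]
On the same event, $\sum_k\beta_1^{t-k}\psi_k(q)\lesssim1$. For $\gamma>0$ this holds because $\pi\to1$ and $W_k\ge\pi v_{t'-1}\gtrsim q^2$. For $\gamma=0$ it holds because $\psi_k(q)\le c_k^{-1/2}=\alpha_1^{-1/2}\beta_2^{-(t-k)/2}$ and $\beta_1^2<\beta_2$.

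By \eqref{eq:psi}, the right side of \eqref{eq:loo} is thus at most $K\omega-c\alpha_t$, with deterministic $K,c>0$. Take $\omega_0=c/(2K)$ and use \eqref{eq:freeze}.\qed

\subsection{Proof of Theorem~\ref{thm:sum}}
We use the problem \eqref{eq:hard2}. By Lemma~\ref{lem:geo}(i) it satisfies Assumptions~\ref{a1}--\ref{a4}.

\emph{Step 1: $\|w_T\|=\cO(T^{\kappa-\gamma})$ almost surely.} For $\gamma=0$ this follows from Property~\ref{p1}, so let $\gamma>0$. By Lemma~\ref{lem:slow}(ii) and \eqref{eq:smooth}, almost surely for all large $t$,
\[
D_{t-1,i}\asymp1+\sigma_i(w_t)\lesssim\sqrt{f(w_t)}\asymp\sqrt{f(u_t)}.
\]
The martingale differences $M'_t/\sqrt{f(u_t)}$ and $\eta_{v_{t-1}}(g_t-\nabla f(w_t))$ therefore eventually have conditional variances $\cO(\eta_t^2)$. By Lemma~\ref{lem:prob}(iii), both series converge almost surely.

Concavity gives $\sqrt{f(u_{t+1})}-\sqrt{f(u_t)}\le(f(u_{t+1})-f(u_t))/(2\sqrt{f(u_t)})$. Insert Lemma~\ref{lem:d2}, sum, and use $f\ge1$ and Property~\ref{p2}. Almost surely,
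\[
\sum_{t\le T}\eta_t\frac{\|\nabla f(w_t)\|^2}{f(w_t)}=\cO\Big(1+\sum_{t\le T}\eta_t\alpha_t^2\|U_t\|^2\Big)=\cO(T^{\kappa-2\gamma}).
\]
By Lemma~\ref{lem:geo}(iii) and Cauchy--Schwarz,
\[
\sum_{t\le T}\|\eta_{v_{t-1}}\nabla f(w_t)\|=\cO\big((T^\kappa\,T^{\kappa-2\gamma})^{1/2}\big)=\cO(T^{\kappa-\gamma}).
\]
For large $t$, Lemma~\ref{lem:d2} also gives $\|\eta_{v_{t-1}}e_t\|\lesssim\alpha_tr_t$, and $\sum_{t\le T}\alpha_tr_t\lesssim T^{\kappa-\gamma}$ by Property~\ref{p2}. Summing \eqref{eq:u2} completes this step.

\emph{Step 2: the soft minimum increases.} Let $T$ run through large powers of two. Put $h=\min\{\omega_0,1\}\alpha_T/900$ and define $\theta\in(0,1)$ by $\nu(\theta)=h$. Then $\ln(1/\theta)=\cO(\sqrt{\ln T})$, so $\theta=T^{-o(1)}$. With $y=(\theta x,z)$, let
\[
S(w)=-\frac1\Lambda\ln\sum_{i=1}^6e^{-\Lambda y_i},\qquad\Lambda=\frac{\ln^2T}{\theta h}=T^{\gamma+o(1)}.
\]
We have $\min_iy_i-\Lambda^{-1}\ln6\le S\le\min_iy_i$. The gradient $\nabla S$ is nonnegative, has norm at most $1$, and is $\Lambda$-Lipschitz. Its entry at a smallest $y_i$ is at least $\theta/6$. Its entries with $y_i>\min_ky_k+\theta h$ are at most $e^{-\ln^2T}$.

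For $t\le T$ we have $900h\le\omega_0\alpha_t$. By Lemmas~\ref{lem:geo}(ii) and \ref{lem:drift}, there is an almost surely finite time $t_0$, the same for all $T$, such that
\begin{equation}\label{eq:Sdrift}
-\nabla S(w_{t'})^\top\bar U_t\ge\frac{c_0\theta\alpha_t}6-\cO\big(T^{\gamma/2}e^{-\ln^2T}\big)\qquad(t_0\le t\le T).
\end{equation}
Put $X_t=-\eta_t\nabla S(w_{t'})^\top U_t$, so that $|X_t|\le r_t$. Smoothness of $S$ gives
\[
S(w_{t+1})-S(w_t)\ge X_t-\Lambda r_t\sum_{k=t'}^tr_k.
\]
Each $k$ lies in $\cO(\ln^2(k+1))$ of the windows $[t',t]$. By $2r_tr_k\le r_t^2+r_k^2$ and Property~\ref{p2}, the subtracted terms sum to $\cO(\Lambda)$.

To control the fluctuations, write
\[
X_t-\E[X_t\mid\F_{t'-1}]=\sum_{l=0}^{N_t-1}\big(\E[X_t\mid\F_{t-l}]-\E[X_t\mid\F_{t-l-1}]\big).
\]
For each fixed $l$, the summands are martingale differences in $t$, with total variance at most $\sum_t\E r_t^2\lesssim1$. By Doob's inequality, the largest absolute partial sum of the left side up to time $T$ has $L_2$ norm $\cO(\ln^2T)$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely it is at most $\ln^3T$ for all large dyadic $T$.

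Combining these bounds with \eqref{eq:Sdrift}, almost surely for large $T$ and all $t\in(T/2,T]$,
\[
S(w_t)\ge c\,\theta T^{\kappa-\gamma}-\cO(\Lambda+\ln^3T)
\]
with $c>0$. Since $\gamma<\kappa-\gamma$, the first term dominates. Hence
\[
\bar x_t>0,\qquad\bar z_t\ge\tfrac c2\theta T^{\kappa-\gamma}.
\]

\emph{Step 3: loss and gradient.} By Steps 1 and 2, $\tau_0:=\min\{1,\bar z_t/(2\bar x_t)\}\ge c'\theta$ for a random constant $c'\in(0,1]$. Restricting the integral defining $\rho$ to $[\tau_0/2,\tau_0]$ gives
\[
\rho(\bar x_t,\bar z_t)\ge\frac{\bar z_t\tau_0}4\,\nu(\tau_0/2).
\]
By the choice of $\nu$,
\[
\nu(c'\theta/2)=\nu(\theta)\,e^{-\cO(1+\ln(1/\theta))}=T^{-\gamma-o(1)}.
\]
Thus $f(w_t)-f^*\ge\rho(\bar x_t,\bar z_t)^2\ge t^{2(\kappa-2\gamma)-o(1)}$. Since $f$ is convex and $f(0)=f^*$, Step 1 gives
\[
\|\nabla f(w_t)\|\ge\frac{f(w_t)-f^*}{\|w_t\|}\ge t^{\kappa-3\gamma-o(1)}.\tag*{$\square$}
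\]

\subsection{Proof of Theorem~\ref{thm:exact}}
The upper bounds in \eqref{eq:main} are given by Theorem~\ref{thm:upper}.

For the lower bounds, suppose that $\liminf_tt^{-a}\|\nabla f(w_t)\|>0$ with positive probability. Fatou's lemma then gives $\E\|\nabla f(w_t)\|\gtrsim t^a$ for large $t$, and so $\mathcal G_T\gtrsim T^a$ for large $T$. Theorem~\ref{thm:abc} therefore settles $\mathcal E_{\rm ABC}$ for $0<\gamma<\kappa$. Theorem~\ref{thm:sum} settles $\mathcal E_{\rm sum}$ for $\gamma<\kappa/2$, and also $\mathcal E_{\rm ABC}$ for $\gamma=0$.

Since $\mathcal E_{\rm ABC}\ge\mathcal E_{\rm sum}$, it remains to show that $\mathcal E_{\rm sum}\ge-\kappa/2$ for $\gamma\ge\kappa/2$. Take $n=d=1$, $f(w)=\br w^{-\varepsilon}$ and $w_1=1$. All gradients along the run are negative, so $w_t$ increases. Because $\eta_t$ decreases, Cauchy--Schwarz and Theorem~\ref{thm:upper}(b) give
\[
w_T-1\le\frac1\mu\sum_{t\le T}\eta_t|m_t|\le\frac1\mu\sum_{t\le T}\eta_t|f'(w_t)|\lesssim(T^\kappa R_T^3)^{1/2}=T^{\kappa/2+o(1)}.
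\]
Hence $|f'(w_T)|\gtrsim w_T^{-1-\varepsilon}\ge T^{-(1+\varepsilon)\kappa/2-o(1)}$. Letting $\varepsilon\downarrow0$ completes the proof.\qed

\end{document}
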